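# Mass production of function values by very deep ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A very deep ReLU network with $W$ weights can approximate any continuous function $f$ on $[0,1]^\nu$ with error $O(\omega_f(O(W^{-2/\nu})))$. We ask at how many independent points a network of this size can deliver such accuracy simultaneously. We prove that $\sim W/\ln^2W$ points are possible, provided that they avoid an exceptional set which can be shrunk arbitrarily without enlarging the network. This covers all inputs of any fixed finite precision. For networks without skip connections, this number is optimal up to a constant factor at every rate $W^{-p}$ of the deep phase $\frac1\nu<p\le\frac2\nu$. The same construction evaluates $k$ unrelated functions at unrelated points for $\sqrt k$ times the cost of one, which is optimal over all architectures. If no exceptional set is allowed, the number of points for networks without skip connections drops to $W^{2-p\nu}$, up to logarithmic factors.

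## 1 Introduction

Deep ReLU networks can approximate functions faster than the number of their parameters would suggest. Yarotsky (2018) showed that networks with $W$ weights approximate continuous functions on $[0,1]^\nu$ with error $O(\omega_f(O(W^{-p})))$ precisely when $p\le\frac2\nu$. The rates $p>\frac1\nu$ form a separate, deep phase, which relies on the bit extraction technique of Bartlett et al. (1998). This theory now includes higher smoothness (Yarotsky and Zhevnerchuk, 2020; Lu et al., 2021; Siegel, 2023), arbitrary proportions of width and depth (Shen et al., 2022; Nagler, 2026), and tied weights (Zhang, 2026).

In these works a network receives one point and returns one value. The construction of Yarotsky (2018), however, computes much more than it returns. At $p=\frac2\nu$ it selects one of $\sim W$ encoding weights and extracts from it $\sim W$ digits describing $f$ on a whole patch. It then outputs a single value from this patch. This suggests the question that we study: can the same effort produce values of $f$ at many *arbitrary* points? That is, how large can $m$ be if $W$ weights are to approximate
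$$(\mathbf x_1,\ldots,\mathbf x_m)\mapsto(f(\mathbf x_1),\ldots,f(\mathbf x_m))$$
with rate $p$? Independent copies of the known networks give only a bounded $m$ at $p=\frac2\nu$.

For Boolean circuits, such questions are known as mass production problems. Uhlig (1974) showed that $2^{o(n/\log n)}$ copies of any function of $n$ bits need only $(1+o(1))2^n/n$ gates; see also Paul (1976). Holmgren and Rothblum (2024) select $m$ out of $n$ bits with $O(n+m\log^3n)$ gates. These circuits are about as large as the table they read, up to a logarithm, whereas our networks must be as small as its square root. Their methods allow the points to share the *selection* of encoding weights, but every selected weight still has to be *decoded*. With a separate decoder for each point, one gets about $W^{2-p\nu}$ points, and so gains nothing at the optimal rate.

Our key observation is that the decoder can be shared too. We store function values as residues modulo primes rather than as digits. Then $m$ different encoding weights can be merged into a single number that retains the one required residue of each, and only this number undergoes deep bit extraction. Related uses of the Chinese remainder theorem occur in private information retrieval (Gentry and Ramzan, 2005; Groth et al., 2010) and in networks with nonstandard activations (Fan et al., 2026). Our scheme of merging, performing one expensive operation and splitting follows the pattern of batch RSA (Fiat, 1997), and uses the product and remainder trees of Borodin and Moenck (1974).

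Our main result is that all rates of the deep phase remain available, at their original depths, for $m\sim W/\ln^2W$ points outside an arbitrarily small exceptional set. We prove a matching bound for networks without skip connections. For these networks we also show that the exceptional set cannot be removed: without it, separate decoders are optimal up to logarithms.

Section 2 states the results and proves the impossibility statements. Section 3 is a discussion, and Sections 4 and 5 contain the constructions.

## 2 The results

For $f\in C([0,1]^\nu)$, let $\omega_f(r)=\max\{|f(\mathbf x)-f(\mathbf y)|:|\mathbf x-\mathbf y|\le r\}$. We consider feed-forward networks whose hidden units apply the function $z_+=\max(z,0)$ to an affine combination of their inputs. The output units are affine. The number of weights is the number of connections plus the number of computation units, and the depth $L$ is the number of hidden layers. Weights are arbitrary real numbers.

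In general, a unit may read from any earlier layers. We call a network *layered* if every computation unit reads only from the immediately preceding layer. The layers need not be fully connected.

Our networks receive a *batch* of points $\mathbf x_1,\ldots,\mathbf x_m\in[0,1]^\nu$ and have $m$ outputs $\widetilde f_1,\ldots,\widetilde f_m$. Suppose that for each sufficiently large $W$ we have chosen a batch size $m=m(W)$ and an architecture $\eta_W$ with at most $W$ weights. We are interested in the inequalities
$$|f(\mathbf x_i)-\widetilde f_i(\mathbf x_1,\ldots,\mathbf x_m)|\le c_1\,\omega_f(c_2W^{-p}),\qquad i=1,\ldots,m.\tag{1}$$
All constants, including those in $O(\cdot)$ and in the two-sided estimate $\sim$, may depend only on $\nu$ and $p$. We distinguish two ways of achieving the rate $p$.

- It is achieved **uniformly** if for every $f$ the weights of $\eta_W$ can be chosen so that (1) holds for all batches.
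- It is achieved **almost uniformly** if for each $W$ there are Borel sets $\Omega_\delta$, increasing to the whole cube as $\delta\downarrow0$, such that for every $f$ and $\delta$ the weights of $\eta_W$ can be chosen so that (1) holds for all $\mathbf x_1,\ldots,\mathbf x_m\in\Omega_\delta$.

The architecture does not depend on $\delta$. Hence almost uniform approximation gives (1) for *all* batches from any prescribed finite set, however large. It also gives (1) with probability arbitrarily close to 1 under any distribution of the batch. Our findings on the largest batch size for $p\in(\frac1\nu,\frac2\nu]$ are as follows.

| Approximation | Architectures | Largest batch size |
|---|---|---|
| uniform | layered | $W^{2-p\nu}$, up to logarithmic factors |
| almost uniform | layered | $\sim W/\ln^2W$ |
| almost uniform | arbitrary | between $cW/\ln^2W$ and $CW/\ln W$ |

We start with what can be obtained by sharing only the selection of encoding weights.

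**Proposition 1.** *Each rate $p\in(\frac1\nu,\frac2\nu)$ is achieved uniformly by layered architectures with batch size $m\sim W^{2-p\nu}/\ln^2W$.*

The proof is in Section 4.3. Next we establish the limitations.

**Theorem 1.** *Suppose that a rate $p>\frac1\nu$ is achieved almost uniformly with batch size $m$.*

*a) (Arbitrary architectures) Then $p\le\frac2\nu$, $L\ge cW^{p\nu-1}/\ln W$ with some $c>0$, and $m=O(W/\ln W)$.*

*b) (Layered architectures) If the architectures are layered, then $m=O(W/\ln^2W)$.*

*c) (Uniform approximation) If they are layered and the rate is achieved uniformly, then $m=O(W^{2-p\nu}\ln W)$.*

*Proof.* For 1-Lipschitz functions the error is at most $\epsilon=c_1c_2W^{-p}$. In a) and b) we use this only at finitely many points.

a) The first two claims follow as in Yarotsky (2018). The cube contains at least $(4\epsilon)^{-\nu}$ points at mutual distances $\ge4\epsilon$, and any assignment of values $\pm2\epsilon$ to them extends to a 1-Lipschitz function. Thus the sign of $\widetilde f_1$, with $\mathbf x_2,\ldots,\mathbf x_m$ frozen, shatters these points. The VC dimension of a ReLU architecture is $O(W^2)$ (Goldberg and Jerrum, 1995) and $O(WL\ln W)$ (Bartlett et al., 2019). This gives both claims.

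In the rest of the proof, $f$ depends only on the first coordinate $t$. We set the other coordinates to zero, so that the network becomes a map $\Phi:[0,1]^m\to\mathbb R^m$. Let $\Gamma_K=\{0,\frac1K,\ldots,\frac{K-1}K\}^m$.

Take $f=t^2/2$ and $K=\lfloor\epsilon^{-1/2}/5\rfloor$, and choose weights ensuring error $\epsilon$ on $\Gamma_{2K}$. If distinct $\mathbf t,\mathbf t'\in\Gamma_K$ activate the same units, then $\Phi$ is affine between them, so
$$\Phi(\mathbf t)+\Phi(\mathbf t')-2\Phi\big(\tfrac{\mathbf t+\mathbf t'}2\big)=0.$$
For the target map, some component of this expression is at least $\frac1{4K^2}>4\epsilon$, a contradiction. Hence $K^m\le2^W$, and $m=O(W/\ln W)$.

b) Take $f=t$ and $K=\lfloor\frac1{3\epsilon}\rfloor$, and choose weights ensuring error $\epsilon$ on $\Gamma_K$. Compare each output with the thresholds $(n+\frac12)/K$, $0\le n<K$. These $mK$ comparisons have $K^m$ different joint outcomes on $\Gamma_K$.

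Let $H_1,\ldots,H_L$ be the widths of the hidden layers, numbered *from the output backwards*, and let $J=\{j:H_j\le m/2\}$. For $j\in J$ we count the outcomes by regarding layer $j$ as the input, as in the bottleneck estimates of Serra et al. (2018).

For $n$ affine functions on $\mathbb R^H$, the set of positive ones can be one of at most $\sum_{r\le H}\binom nr$ sets. This number is at most $2^n$, and at most $(en/H)^H$ if $n\ge H$. In particular, it never exceeds $e^{2\sqrt{nH}}$. Once the active units in the layers between $j$ and $i$ are fixed, the inputs of layer $i$ are affine functions on $\mathbb R^{H_j}$. Applying the bounds layer by layer, and finally to the comparisons, we get
$$K^m\le(2eK)^{m/2}\prod_{i<j}e^{2\sqrt{H_iH_j}},\qquad\text{i.e.}\qquad\sum_{i<j}\sqrt{H_iH_j}\ge\frac m4\ln\frac K{2e}.$$
Divide by $j$ and sum over $J$. By the Cauchy–Schwarz inequality and Hardy's inequality $\sum_j(\frac1j\sum_{i\le j}u_i)^2\le4\sum_ju_j^2$,
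$$\frac m4\ln\frac K{2e}\sum_{j\in J}\frac1j\le\sum_j\sqrt{H_j}\cdot\frac1j\sum_{i\le j}\sqrt{H_i}\le2\sum_jH_j\le2W.\tag{2}$$
We may assume that $m\ge W/\ln^2W$. Then at most $2\ln^2W$ layers lie outside $J$, and by a),
$$\sum_{j\in J}\frac1j\ge\ln L-O(\ln\ln W)\ge(p\nu-1-o(1))\ln W.$$
Since $\ln K\sim\ln W$, inequality (2) proves the claim.

c) Take $f=t$ again, with $W$ so large that $\epsilon<\frac12$. Suppose that some layer has fewer than $m$ units. By the Borsuk–Ulam theorem it takes equal values at two antipodal boundary points of $[0,1]^m$, and then so does $\Phi$. But these points differ by 1 in some coordinate, a contradiction. Thus $mL\le W$, and it remains to use the bound on $L$ from a). ∎

Our main theorem shows that the bound in b) is attained throughout the deep phase.

**Theorem 2.**

*a) Each rate $p\in(\frac1\nu,\frac2\nu]$ is achieved almost uniformly by layered architectures of depth $O(W^{p\nu-1})$ with batch size $m\sim W/\ln^2W$.*

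*b) There is $c_0>0$ with the following property. For all sufficiently large $W$ and all $1\le k\le m\le c_0W/\ln^2W$, some layered architecture with at most $W$ weights provides, almost uniformly,*
$$|f_i(\mathbf x_i)-\widetilde f_i(\mathbf x_1,\ldots,\mathbf x_m)|\le c_1\,\omega_{f_i}\big(c_2(\sqrt k/W)^{2/\nu}\big),\qquad i=1,\ldots,m,$$
*for all continuous $f_1,\ldots,f_m$ of which at most $k$ are distinct.*

*c) No architecture with $W$ weights, layered or not, improves the worst-case error in b) over 1-Lipschitz functions by more than a constant factor.*

In terms of the accuracy $\epsilon$ for Lipschitz functions, evaluation at $\epsilon^{-\nu/2}/\ln^2(1/\epsilon)$ points costs $O(\epsilon^{-\nu/2})$ weights, the same order as evaluation at one point. Evaluation of $m\le\epsilon^{-\nu}/\ln^4(1/\epsilon)$ unrelated functions at $m$ unrelated points costs $\sim\sqrt m\,\epsilon^{-\nu/2}$ weights.

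We explain the idea for $p=\frac2\nu$. The function is described by a table of $\sim W^2$ bits, divided into entries of $\sim\ln W$ bits. Each entry is assigned a prime and is stored as the residue, modulo this prime, of one of $\sim W$ integers of $\sim W$ bits. A batch therefore asks for $m$ residues $w_i\bmod q_i$. If the primes $q_i$ are distinct, all these residues are determined by the single number
$$\sum_iw_i\,\frac Q{q_i}\ \bmod Q,\qquad Q=\prod_iq_i.$$
The sum is cheap to form, because the cost of a multiplication in a ReLU network depends only on the *shorter* factor. Thus the network never reads the digits of the individual $w_i$, and it performs just one long division. The rest of the proof makes the primes distinct for every batch, and delivers the $w_i$ and $q_i$ without losing logarithmic factors.

## 3 Discussion

For one point, the two notions of approximation give the same rates. Indeed, an exceptional set can be removed by taking a median of shifted copies of the network (Lu et al., 2021; Siegel, 2023). For batches this fails by a power of $W$. With $m\sim W/\ln^2W$, layered networks attain $p=\frac2\nu$ almost uniformly, but attain no $p>\frac1\nu$ uniformly. A shared decoder is a narrow passage for the whole batch, and a transition of any one point between grid cells can disturb all the others.

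Connections that skip a bounded number of layers, as in residual networks, can be eliminated at a constant-factor cost. Theorem 1 b), c) therefore apply to them as well. We do not know whether arbitrarily long skip connections permit $\sim W/\ln W$ points, or permit nearly linear batches in the uniform sense.

Theorem 2 b) has no counterpart for generic Boolean functions. There, a counting argument shows that $k$ unrelated functions cost essentially $k$ times as much as one. In a very deep network, the capacity of each weight grows with the depth of the decoder that follows it. Pooling $k$ tasks makes a deeper decoder affordable, and our result shows that the tasks can use it simultaneously even though their inputs are unrelated. For example, the additive model $\frac1m\sum_if_i(\mathbf x_i)$ inherits the upper bound $O(\sqrt m\,\epsilon^{-\nu/2})$ in the range given above.

These are statements about expressiveness. Our networks operate on numbers with $O(W^{p\nu-1})$ digits, as do those of Yarotsky (2018), and our constants are large.

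## 4 Preliminaries and proof of Proposition 1

### 4.1 Preliminaries

All networks constructed below are layered. Since $z=z_+-(-z)_+$, we may use linear units, as well as binary minima and maxima, at a constant-factor cost. A stored constant is the bias of a unit. Carrying a number through one layer costs $O(1)$ weights, and we account for this cost. A *chain* is a subnetwork of bounded width, and its *length* is its depth. We write $[n]=\{0,\ldots,n-1\}$. Integers processed by networks are nonnegative, and digits are binary.

**Arithmetic.** If $\beta\in\{0,1\}$ and $0\le z\le K$, then $\beta z=(z-K(1-\beta))_+$. If $z\notin(y-\delta,y)$, then
$$\mathbf 1[z\ge y]=\delta^{-1}\big((z-y+\delta)_+-(z-y)_+\big).$$
So a comparison of integers, or a conditional assignment, takes $O(1)$ weights.

Let $y\ge1$ and $z<2^ny$ be integers. For $j=n-1,\ldots,0$, subtract $2^jy$ from the current $z$ if $z\ge2^jy$. This produces the digits of the quotient and leaves the remainder. For $y=1$ it produces the digits $\beta_j$ of $z$, from which we can accumulate $zw=\sum_j2^j\beta_jw$. Consequently, a chain of length $O(n)$ performs

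- a division with remainder, if the *quotient* has at most $n$ digits;
- a multiplication, if *one specified factor* has at most $n$ digits.

The other operands need only lie in a known bounded range, which affects the weights but not the architecture. The same chain computes $\lfloor z\rfloor$ for real $z\in[0,2^n)$ with fractional part at most $1-\delta$.

Integers can be *concatenated*, in fields of a fixed number of digits, by a linear unit. The fields can be extracted one after another, from the top, by a chain whose length is proportional to the total number of digits. In particular, such a chain can select the field with a requested index.

**Lookup.** By Ajtai et al. (1983), $n$ numbers can be sorted by $O(\log n)$ layers of disjoint comparators. Hence $n$ records, each with an integer key and a bounded number of other fields, can be sorted with depth $O(\log n)$ and $O(n\log n)$ weights. We need a standard consequence.

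**Lemma 1.** *Suppose that we are given at most $n$ pairs (key, value) and at most $n$ queries, all integers from a known bounded range. A network of depth $O(\log n)$ with $O(n\log n)$ weights returns, for each query, the least value whose key equals the query, or a prescribed default if there is none. The same holds for the greatest value.*

*Proof.* Treat each query as a key with a value $K$ exceeding all actual values. Tag the records by their positions and sort them by key. For $j=0,\ldots,\lceil\log_22n\rceil$, replace each value by the minimum of itself and the values at distance $2^j$ that have the same key. Since equal keys are contiguous, every record ends up with the minimum for its key. Sort by the tags and replace $K$ by the default. For the greatest value, reflect the range of values. ∎

### 4.2 Encoding a function by a table

We fix an integer $\ell\sim\ln W$ and call an integer *short* if it has $O(\ell)$ digits. A *table of size $N$* is a map from the set $[N]$ of *addresses* to short integers.

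We use the encoding by increments from Yarotsky (2018). Let $M\ge\ell$ be a short integer, let $\lambda=\omega_f(1/M)$, and set
$$F(\mathbf n)=\big\lfloor(f(\mathbf n/M)-\min f)/\lambda\big\rfloor,\qquad\mathbf n\in\{0,\ldots,M\}^\nu.$$
If $\lambda=0$, then $f$ is constant and we set $F=0$. We have $0\le F\le\nu M$, and the values of $F$ at adjacent knots differ by at most 1.

Divide each grid line in the first coordinate direction into runs of $\ell$ knots, the last run possibly being shorter. The first value of $F$ on a run and the subsequent increments (shifted by 1) together form one short integer. These integers make up a table of size
$$N=(M+1)^{\nu-1}\lceil(M+1)/\ell\rceil=O(M^\nu/\ell).\tag{3}$$

For $\sigma\in[0,1)$, let $\Omega_{\delta,\sigma}$ be the set of $\mathbf x$ such that all the numbers $Mx_j+\sigma$, $j=1,\ldots,\nu$, have fractional parts at most $1-\delta$. On this set, a chain of length $O(\ell)$ computes the knot $\mathbf n=(\lfloor Mx_j+\sigma\rfloor)_j$, the address of its run, and its position in the run. Given this position and the table entry, another such chain computes $\min f+\lambda F(\mathbf n)$. The error is
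$$|f(\mathbf x)-\min f-\lambda F(\mathbf n)|\le\omega_f(\sqrt\nu/M)+\lambda\le(\nu+1)\,\omega_f(1/M).\tag{4}$$

### 4.3 Proof of Proposition 1

Take $M=\lceil W^p\rceil$ and $T=\lceil W/\ell^2\rceil$. Concatenate consecutive table entries into $T$ integers $w_r$, each having $O(W^{p\nu-1}\ell^2)$ digits. We need a lookup of the $w_r$ in which a non-integer query does not affect the answers to other queries.

Choose $K>\max_rw_r$ and define
$$G(t)=\min_{r\in[T]}\big(w_r+Kr+2K(t-r)_+\big).$$
Then $G(r)-Kr=w_r$ for $r\in[T]$, and $G(t)\le G(t')+2K(t-t')_+$ for all real $t,t'$. Call a pair $(t,v)$ *valid* if $v\ge G(t)$. If $(t',v')$ is valid, then so is its *transport* $(t,\,v'+2K(t-t')_+)$ to any key $t$.

We evaluate $G$ at $m\le T$ arbitrary real points $t_i$ as follows. Start with the valid pairs $(r,w_r+Kr)$ and $(t_i,w_0+2K(t_i)_+)$.

1. Sort the keys by comparators computing min and max. Give each output of a comparator the smaller of the two values transported from its inputs. All pairs remain valid, and for each $r$ some pair still has key $r$ and value at most $w_r+Kr$.
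2. For the sorted pairs $(t'_j,v'_j)$, it follows that $G(t'_i)=\min_j(v'_j+2K(t'_i-t'_j)_+)$. This is expressed through the suffix minima of $v'_j$ and the prefix minima of $v'_j-2Kt'_j$. Compute these by doubling.
3. Traverse the comparators backwards, again taking minima of transports. Each input key of a comparator equals one of its output keys, so the values remain equal to those of $G$.

The depth is $O(\log T)$. Step 3 requires carrying the $O(T\log T)$ intermediate keys, so there are $O(T\log^2T)=O(W)$ weights.

Each point now obtains its $w_r$ and selects the required entry by its own chain of length $O(W^{p\nu-1}\ell^2)$. For $m=\lfloor W^{2-p\nu}/\ell^2\rfloor$ this also takes $O(W)$ weights. The $i$-th output depends only on $\mathbf x_i$ and satisfies (4) if $\mathbf x_i\in\Omega_{\delta,\sigma}$.

Finally, take $\delta=\frac1{2\nu+1}$ and run copies of this network with $\sigma=0,\delta,\ldots,2\nu\delta$. Each coordinate of $\mathbf x_i$ violates the condition defining $\Omega_{\delta,\sigma}$ for at most one $\sigma$. So a majority of the $i$-th outputs satisfy the bound (4), and therefore so does their median. Replacing $W$ by a small constant multiple completes the proof. ∎

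## 5 Proof of Theorem 2

Section 5.1 states the problem of reading a table that underlies the theorem. Sections 5.2 and 5.3 construct the shared decoder and the means of supplying it with data. Section 5.4 combines them, and Section 5.5 derives the theorem.

### 5.1 Admissible networks

Let $m$ be a sufficiently large power of two, and let $\ell$ be the power of two with $\log_2m\le\ell<2\log_2m$. Put $V=m\ell^2$; eventually $V\sim W$. Let $g$ be the largest power of two not exceeding $V^{p\nu-1}/\ell^2$. Then
$$m^{(p\nu-1)/2}\le g\le m,\qquad g\ell^2\sim V^{p\nu-1},\qquad mg\ell^3\sim V^{p\nu}/\ell.\tag{5}$$

A network is *admissible* if it has $O(m\ell^2)$ weights and depth $O(g\ell^2)$. An admissible network is *shallow* if its depth is $O(\ell^2)$. A network *reads* a table $A$ if it maps each batch of addresses $(a_1,\ldots,a_m)$ to $(A(a_1),\ldots,A(a_m))$. A size $N$ is *readable* if, for each constant $C$, one admissible architecture can read every table of size $N$ with entries below $2^{C\ell}$.

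**Proposition 2.** *Every size $N=O(mg\ell^3)$ is readable.*

We will compose a bounded number of admissible networks, and later ones will need the inputs of earlier ones. Across a shallow network, $O(m)$ numbers can simply be carried. Across a deep one we use the following lemma.

**Lemma 2.** *An admissible network whose inputs and outputs are $O(m)$ short integers can be made to output its inputs as well, while remaining admissible.*

*Proof.* Concatenate the inputs in groups of $g$. Carrying the resulting $O(m/g)$ numbers through $O(g\ell^2)$ layers takes $O(m\ell^2)$ weights. At the end, concatenate the outputs in the same way, and split all the numbers by repeated halving. A number with $2^j$ fields is halved by one division, of length $O(2^j\ell)$. Each of the $\log_2g\le\ell$ rounds thus takes $O(m\ell)$ weights, and their total depth is $O(g\ell)$. ∎

### 5.2 The shared decoder

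**Lemma 3.** *Let $h\le m$ be a power of two. There is a network with $O(h\ell^2)$ weights with the following property. It receives integers $w_1,\ldots,w_h$ with $O(h\ell^2)$ digits each, and short integers $q_1,\ldots,q_h$, each of which is 1 or a prime. If the primes are distinct, it returns all the residues $w_i\bmod q_i$.*

Thus all $h$ residues cost as much as extracting the digits of a single $w_i$.

*Proof.* Arrange the indices as the leaves of a complete binary tree, and identify a node with its set $I$ of leaves. Define
$$Q_I=\prod_{i\in I}q_i,\qquad Y_I=\sum_{i\in I}w_i\frac{Q_I}{q_i},\qquad Z_I=\sum_{i\in I}\frac{Q_I}{q_i},$$
and let $R_I$ be the concatenation of the $q_i$, $i\in I$. We omit the subscript at the root. Nodes of one level are processed in parallel by identical chains.

**Merging.** If $I$ has children $I',I''$, then
$$Q_I=Q_{I'}Q_{I''},\qquad Y_I=Y_{I'}Q_{I''}+Y_{I''}Q_{I'},\qquad Z_I=Z_{I'}Q_{I''}+Z_{I''}Q_{I'}.$$
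Every product here has a factor $Q_{I'}$ or $Q_{I''}$, with $O(|I|\ell)$ digits. Hence a chain of length $O(|I|\ell)$ computes $Q_I,Y_I,Z_I,R_I$ from the data of the children.

**The long division.** At the root, compute $Y\bmod Q$ and $Z\bmod Q$ by a chain of length $O(h\ell^2)$.

**Splitting.** A node $I$ receives $R_I$, $Y\bmod Q_I$ and $Z\bmod Q_I$. The products found during merging have not been carried along, so we recompute them. Split $R_I$ into $R_{I'}$ and $R_{I''}$. Extract the $q_i$ from $R_{I'}$ one at a time, multiplying them into an accumulator. Each step has a short quotient and a short factor, so $Q_{I'}$ is obtained with length $O(|I|\ell)$. The same applies to $Q_{I''}$. Reducing the two received residues modulo $Q_{I'}$ and $Q_{I''}$ also takes length $O(|I|\ell)$, and provides the data for the children.

**The leaves.** Leaf $i$ receives $q_i$ and the residues of $Y,Z$ modulo $q_i$. If $q_i$ is a prime, then it divides $Q/q_j$ exactly when $j\ne i$. Therefore $Y\equiv w_iZ$ and $Z\not\equiv0\pmod{q_i}$, and by Fermat's little theorem
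$$w_i\equiv YZ^{(q_i-2)_+}\pmod{q_i}.$$
This congruence is also trivially true for $q_i=1$. Repeated squaring evaluates the right-hand side modulo $q_i$ with $O(\ell)$ operations on short integers, that is, with length $O(\ell^2)$.

Each level of the tree takes $O(h\ell)$ weights in either direction, and there are $O(\ell)$ levels. The root and the leaves take $O(h\ell^2)$ weights. ∎

### 5.3 Separating the addresses

We will give each table entry a bounded number of alternative addresses, and choose among them so that different requested addresses have different residues. The use of replication along an expander for such purposes goes back to Upfal and Wigderson (1987); see also Ishai et al. (2004).

**Lemma 4.** *For every integer $s\ge2^{20}$ there are permutations $\pi_0,\ldots,\pi_{15}$ of $[ms^2]$ with the following property. In every $S\subset[ms^2]$ with $|S|\le m$, at least half of the elements $y$ have a private choice, meaning a $d\in[16]$ such that*
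$$\pi_d(y)\not\equiv\pi_{d'}(y')\pmod{ms}\qquad\text{for all }y'\in S\setminus\{y\},\ d'\in[16].$$

*Proof.* Choose the permutations independently and uniformly. For $|S|=n\ge1$, reveal the $16n$ values $\pi_d(y)$, $y\in S$, one by one. Call a value a repeat if its residue has already occurred. The conditional probability of a repeat is at most $\frac{16ns}{ms^2-n}\le\frac{32n}{ms}$. So the probability that some nonempty $S$ has at least $4|S|$ repeats is at most
$$\sum_{n=1}^m\Big(\frac{ems^2}n\Big)^n2^{16n}\Big(\frac{32n}{ms}\Big)^{4n}\le\sum_{n\ge1}\Big(\frac{2^{36}e}{s^2}\Big)^n<1.$$
If there are fewer than $4n$ repeats, then fewer than $8n$ of the pairs $(y,d)$ share their residue with another pair. The remaining pairs are private choices, and they involve more than $n/2$ elements $y$. ∎

**Lemma 5.** *Let $s\ge2^{20}$ be short, let $P=ms$, and suppose that the size $ms^2$ is readable. For each fixed $n\ge0$ there are a map $\rho:[P(16s)^n]\to[Ps^n]$ and an admissible network that transforms any $a_1,\ldots,a_m\in[Ps^n]$ into $a'_1,\ldots,a'_m$ such that*
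$$\rho(a'_i)=a_i,\qquad a'_i\equiv a'_j\pmod P\ \Longrightarrow\ a'_i=a'_j.\tag{6}$$
*If tables of size $ms^2$ can be read by shallow networks, then this network is shallow too.*

*Proof.* We first show how, given $y_1,\ldots,y_m\in[Ps]$, to find $d_i\in[16]$ such that equal $y_i$ get equal $d_i$, and different $y_i$ get different residues $\pi_{d_i}(y_i)\bmod P$.

Read the 16 tables $\pi_d$ at the $y_i$, reduce the results modulo $P$, and declare all indices active. In one round, every active $i$ that has a private choice, with respect to the set of active values $y_j$, takes the least such choice and becomes inactive.

To implement a round, apply Lemma 1 to the pairs $(\pi_d(y_j)\bmod P,\ y_j)$, replacing the key by $P$ for inactive $j$. A choice of an active index is private exactly when the least and the greatest values for its key coincide. A round thus takes $O(m\ell)$ weights and depth $O(\ell)$.

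Indices with equal $y_i$ behave identically. By Lemma 4 the number of distinct active values at least halves in each round, so $\ell+1$ rounds suffice. If $y_i\ne y_j$ and $i$ becomes inactive no later than $j$, then the choice of $i$ avoids all 16 residues of $j$. Hence the $d_i$ are as required.

We now use induction on $n$, the case $n=0$ being trivial. Write each address as $a=s\bar a+v$ with $v\in[s]$. Apply the network for $n-1$, with its map $\bar\rho$, to the batch of the $\bar a$. Write the results as $\bar a'=u+Pz$ with $u\in[P]$. Find the choices $d$ for the batch of the numbers $y=u+Pv$, and set
$$a'=\pi_d(y)+Ps\,(d+16z).$$
Any $a'\in[P(16s)^n]$ determines $d,z,y$, and hence $u,v$. So we may define $\rho(a')=s\bar\rho(u+Pz)+v$, which gives $\rho(a')=a$. If two of the $a'$ are congruent modulo $P$, then they have the same $y$, and so the same $d$ and $u$. By induction they have the same $z$, and therefore they are equal. Intermediate numbers are retained by Lemma 2, or are simply carried in the shallow case. ∎

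As a first application, we store long integers at a cost of $O(1)$ weights each. Lemma 1 alone would cost $O(\ell)$ weights each. The next lemma is a ReLU counterpart of the linear-size multiselection of Holmgren and Rothblum (2024).

**Lemma 6.** *For $T=O(m\ell^2)$, one shallow architecture can implement the map $(r_1,\ldots,r_m)\mapsto(w_{r_1},\ldots,w_{r_m})$ on $[T]^m$ for any integers $w_0,\ldots,w_{T-1}$, however long.*

*Proof.* Take an integer $s\sim\ell$ with $s\ge2^{20}$ and $ms^2\ge T$. Pad the list with zeros to length $ms^2$, and put $P=ms$.

A table of $ms^2$ *short* integers can be read by a shallow network. Indeed, concatenate its entries in $P$ groups of $s$, and find the requested groups by Lemma 1, using $O(P\log P)=O(m\ell^2)$ weights. Then select each requested entry by a chain of length $O(s\ell)=O(\ell^2)$.

Hence Lemma 5 with $n=1$ gives a shallow network computing addresses $r'_i=u_i+Pz_i$, where $u_i\in[P]$ and $z_i\in[16s]$, such that $\rho(r'_i)=r_i$ and equal $u_i$ have equal $z_i$. Apply Lemma 1 to the pairs $(u_i,z_i)$, with all $u\in[P]$ as queries and default 0. Feed the answer for $u$ into a subnetwork computing
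$$z\mapsto w_{\rho(u+Pz)},\qquad z\in[16s].$$
By piecewise linear interpolation, this takes one hidden layer and $O(s)$ weights. Finally, apply Lemma 1 to the outputs of these $P$ subnetworks, keyed by $u$, with the queries $u_i$. These steps take $O(P\log P+Ps)=O(m\ell^2)$ weights and depth $O(\ell)$. ∎

### 5.4 Reading the table

**Lemma 7.** *Let $h\le g$ be a power of two, and let $P\ge h\ell$ be a short integer that is a readable size. Then one admissible architecture can read any table $A$ of size $O(mh\ell^3)$ on all batches that contain at most $m/h$ distinct addresses from each residue class modulo $P$.*

*Proof.* Take the first $P$ primes exceeding the bound on the entries of $A$. They are short, by Chebyshev's estimate that there are at least $cx/\ln x$ primes up to $x$. Number them by $[P]$, and let $q(a)$ be the prime with number $a\bmod P$.

Divide the addresses into $O(m\ell^2)$ consecutive blocks of length $h\ell$. Since $h\ell\le P$, the primes within a block are distinct. By the Chinese remainder theorem, for the $r$-th block there is an integer $w_r$ with $O(h\ell^2)$ digits such that
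$$w_r\bmod q(a)=A(a)\qquad\text{for all }a\text{ in the block}.$$
The network performs the following stages.

1. Apply Lemma 1 to the pairs $(a_i,i)$, and mark all but the first occurrence of each address as idle. Sort the addresses by residue modulo $P$, placing the idle ones last.
2. Assign the address in position $j$ to group number $j\bmod(m/h)$. Each group has $h$ members. The non-idle addresses of one residue class occupy at most $m/h$ consecutive positions, so they fall into different groups.
3. Read the primes $q(a)$ from their table of size $P$. For idle addresses, replace them by 1.
4. Obtain the integers $w_{\lfloor a/(h\ell)\rfloor}$ by Lemma 6, and apply Lemma 3 to the $m/h$ groups in parallel. This yields $A(a)$ for every non-idle address.
5. Return the results to the original positions by Lemma 1, with the queries $a_i$. The idle records are given an unused key.

The decoders in stage 4 have $O(m\ell^2)$ weights in total and depth $O(h\ell^2)$. Thus every stage is an admissible network whose inputs and outputs are $O(m)$ short integers. Lemma 2 supplies each stage with the earlier results that it needs. ∎

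**Proof of Proposition 2.** We use Lemma 7 twice. The first use gives access to the primes and permutations required for the second.

By padding, assume that $N\sim mg\ell^3$. Let $s$ be the least power of two with $ms^5\ge N$, and pad the table to size $ms^5$. Then $s^5\sim g\ell^3$. By (5), for large $m$,
$$s\ge\max(2^{20},\ell),\qquad s^4\le g\le m.$$

First apply Lemma 7 with $P=m$ and $h=s^2$. The size $m$ is readable by Lemma 6, and $h\ell\le s^3\le m$. A table of size $ms^2$ has only $s^2\le m/h$ addresses in each residue class, so the restriction on batches holds automatically. Thus the size $ms^2$ is readable.

Now let $P=ms$, which is then also readable. Lemma 5 with $n=4$ transforms any batch of addresses of the given table $A$ into a batch satisfying (6). It remains to read the table $A\circ\rho$ on this batch. Its size is $2^{16}ms^5=O(mg\ell^3)$, and $P\ge g\ell$. By (6), the batch has at most $1\le m/g$ distinct address in each residue class. So Lemma 7 applies with $h=g$. ∎

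### 5.5 Completion of the proof

**Statement a).** Encode $f$ as in Section 4.2 with $M=\lceil V^p\rceil$. By (3) and (5), the table has size $O(mg\ell^3)$. The sets $\Omega_\delta=\Omega_{\delta,0}$ increase to the whole cube as $\delta\downarrow0$.

For a batch from $\Omega_\delta$, compute the addresses and positions by $m$ parallel chains. Read the table by Proposition 2, retaining the positions by Lemma 2. Then compute the outputs by $m$ more chains. The architecture depends on neither $f$ nor $\delta$. It has depth $O(V^{p\nu-1})$ and at most $CV$ weights, with $C=C(\nu,p)$. By (4), each output has error at most $(\nu+1)\omega_f(V^{-p})$.

Given $W$, take the largest power of two $m$ with $Cm\ell^2\le W$. Then $V\sim W$ and $m\sim W/\ln^2W$, as claimed.

**Statement b).** Take $p=\frac2\nu$. Smaller batches are obtained by fixing the extra inputs at $\mathbf 0\in\Omega_\delta$, so it suffices to treat $m$ as in Section 5.1. Put $M=\lceil(V^2/k)^{1/\nu}\rceil$. Since $k\le V$, we have $M\ge V^{1/\nu}\ge\ell$.

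Join the tables of the distinct functions into one table of size $O(kM^\nu/\ell)=O(V^2/\ell)=O(mg\ell^3)$. To the address of $\mathbf x_i$, add the offset of the table of $f_i$ as a bias. In the $i$-th output, use the constants $\min f_i$ and $\omega_{f_i}(1/M)$. The proof of a) now applies, with constants independent of $k$.

**Statement c).** Suppose that an architecture achieves error $\epsilon$ almost uniformly for all tuples of 1-Lipschitz functions with at most $k$ distinct members. Choose a set $X$ of at least $(4\epsilon)^{-\nu}$ points at mutual distances $\ge4\epsilon$. Let $f_1,\ldots,f_k$ be 1-Lipschitz functions with arbitrary values $\pm2\epsilon$ on $X$, and let $f_i=f_1$ for $i>k$.

Add new inputs $u_1,\ldots,u_k$, and replace the outputs by the single output
$$\sum_{j\le k}(\widetilde f_j+u_j)_+-\epsilon/2.$$
This network has $O(W)$ weights, because $k\le m\le W$. For $\mathbf x\in X$ and $i\le k$, give it the batch $(\mathbf x,\ldots,\mathbf x)$ with $u_i=0$ and $u_j=-3\epsilon$ for $j\ne i$. The output then has the sign of $f_i(\mathbf x)$. So these $k|X|$ inputs are shattered, and the bound $O(W^2)$ on the VC dimension gives $k(4\epsilon)^{-\nu}=O(W^2)$. Hence $\epsilon\ge c(\sqrt k/W)^{2/\nu}$. ∎
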